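# The cost of the dual variable in federated primal dual methods with stateless clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated primal dual fixed point algorithm of Zhu, Liang and Zhang minimizes $f(x)+g(Bx)$ over $\mathbb R^d$. Its clients keep no state, and they upload a dual vector in $\mathbb R^m$ in every round. We study how far this traffic can be reduced when $g$ is accessible only through proximal calls made by such clients. We assume that $f$ is smooth and strongly convex with exact gradients, that $g$ is convex and Lipschitz, and that the dual objective grows quadratically. Let $B$ have orthonormal columns, and let $d$ and $p=m-d$ be large in terms of the number of clients and the number $K$ of rounds. With one local step, free exact primal messages and $T$ further bits, the optimal mean squared error has order $K^{-4}4^{-T/p}$, for $T$ up to order $pK^{2/3}$. With a fixed number $\tau$ of local steps, it has order $K^{-4\tau}$ when the total upload lies between orders $Kd\log K$ and $p/K^2$. The lower bounds allow arbitrary randomization and encoding. They are proved on problems for which the unquantized method converges linearly.

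**Keywords.** Federated learning, primal dual fixed point method, quantization, communication lower bounds.

## 1. Introduction

In federated learning, a server builds a model from computations carried out by clients [2]. A client may never be selected twice, so it is desirable that clients remember nothing between rounds. Their uploads are also expensive. FedPAQ [3] addresses both issues for smooth objectives by combining local steps with quantized messages [4].

Graph-guided regression and total variation reconstruction lead to the composite problem

$$
\min_{x\in\mathbb R^d}\ f(x)+g(Bx),\qquad f=\frac1N\sum_{i=1}^N f^{(i)},\quad B\in\mathbb R^{m\times d}. \tag{1.1}
$$

The primal dual fixed point method (PDFP) [5] solves it by the iteration

$$
\begin{aligned}
x_{k+1/2}&=x_k-\gamma\nabla f(x_k),\\
v_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma Bx_{k+1/2}+(I-\lambda BB^T)v_k\big),\\
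x_{k+1}&=x_{k+1/2}-\gamma B^Tv_{k+1}.
\end{aligned}\tag{1.2}
$$

Zhu, Liang and Zhang [1] introduced a federated version, FPDFP. Each selected client takes one stochastic step of (1.2) and uploads quantized primal and dual vectors, which the server averages. They prove an $O(1/k)$ mean squared error for strongly convex $f$, bounded dual iterates and $B$ of full row rank. They observe that the dual upload can be omitted when $B=I$, and they leave multiple local steps for future work.

The dual vector is not part of the requested answer, yet it can be much longer than $x$. The primal update already reveals $B^Tv$, so the extra information lies in a space of dimension

$$p=\dim\ker B^T .$$

This dimension is positive in both applications in [1]. We ask how many bits must be spent on these $p$ coordinates, and to what extent local steps can replace them. To separate this cost from sampling noise, we give all parties exact access to $f$.

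Earlier lower bounds address other resources. The bit bounds of Tsitsiklis and Luo [6] and of Lin, Kostina and Hassibi [7] scale with the dimension of the decision variable. He, Huang and Yuan [8] treat smooth problems with unbiased compressors. The bounds for composite problems in [9, 10] count oracle calls and place no limit on memory.

The closest work is on memory–query tradeoffs, begun by Marsden, Sharan, Sidford and Valiant [11] and strengthened in [12, 13, 14]. In particular, Blanchard [12] shows that limited memory forces polynomial dependence on the accuracy in feasibility problems. Those results concern subgradient or separation oracles. Here the oracle is an exact proximal map, and the bit budget may exceed any given function of $d$, provided $m$ is large.

We work with smooth strongly convex $f$, Lipschitz $g$ and dual quadratic growth (Assumptions 3.1–3.3). For $B$ with orthonormal columns and sufficiently large $d$ and $p$, our contributions are as follows.

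- **One local step.** Suppose $B^Tv$ is delivered exactly and for free. With $K$ rounds and $T$ further bits, the optimal mean squared error is $\Theta(K^{-4}4^{-T/p})$ for $T$ up to order $pK^{2/3}$. The underlying lower bound holds for every $T$. It shows that a dimension-free linear rate requires $\Omega(p)$ bits per round on average.
- **Several local steps.** For fixed $\tau$, no protocol uploading fewer than order $p/K^2$ bits has error below order $K^{-4\tau}$. A method that uploads only $O(d\log K)$ bits per round attains this order.
- **Generality of the lower bounds.** The queries, the encodings and the downlink are unrestricted, and $B$ is known. The bounds therefore cover acceleration, difference coding and error correction at the server.

The lower bounds treat $g$ as a black box, and they make no claim about a particular regularizer such as the $\ell_1$ norm. They do not apply when clients retain dual variables, as in [15], or when the server evaluates the proximal map, as in [16].

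**Paper organization.** Section 2 defines the protocols and presents two algorithms. Section 3 contains the main results, and Section 4 constructs the hard examples. Section 5 concludes. The longer proofs are in Section 6.

## 2. Algorithm

Write $E=\operatorname{range}B$ and $F=\ker B^T$, and decompose $v=v_E+v_F$ accordingly. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *call* returns $\mathrm{Prox}_{\alpha g^*}(z)$ for a chosen $\alpha>0$ and query $z\in\mathbb R^m$. By Moreau's identity, calls also give the proximal maps of $g$.

**Definition 2.1.** In a *protocol* with parameters $(K,\tau,n,T)$, all parties know $f$ and $B$ and may share randomness. There are $K$ rounds, and round $k$ proceeds as follows.

1. The server sends everything it knows to the clients.
2. The clients perform $\tau$ successive steps, each consisting of $n$ parallel calls. Queries may depend on the server's message and on all answers from earlier steps of this round.
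3. The clients upload $T_k$ bits and forget everything. The lengths $T_k$ are prescribed, and $\sum_kT_k\le T$.

The server makes no calls and finally outputs $\hat x$. All rules are arbitrary measurable maps. We distinguish two types.

- **Type I:** $\tau=1$, and the server also receives $B^Tv$ exactly, at no cost, for every answer $v$.
- **Type II:** $\tau$ is arbitrary, and the server receives only the uploaded bits.

With exact gradients and finitely encoded dual messages, FPDFP is a protocol of type I. We do not allow free real messages when $\tau>1$, because a client could encode its first answer in the digits of a later message.

Both algorithms use a subroutine $\mathrm{Stage}(\bar x,\bar v,\Delta,q)$, specified in Appendix A. It approximately minimizes

$$
\Phi_\alpha(x)=f(x)+\max_v\Big\{\langle v,Bx\rangle-g^*(v)-\frac{\|v-\bar v\|^2}{2\alpha}\Big\} \tag{2.1}
$$

for increasing values of $\alpha$, and returns a pair $(\alpha,x)$. The maximizer in (2.1) and the gradient are

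$$
v_\alpha(x)=\mathrm{Prox}_{\alpha g^*}(\bar v+\alpha Bx),\qquad \nabla\Phi_\alpha(x)=\nabla f(x)+B^Tv_\alpha(x).
$$

The server runs the subroutine, obtaining one vector $B^Tv_\alpha(x)$ from a client in each round. The parameter $\Delta$ bounds the current error, and $q$ is the desired contraction.

**Algorithm 1 (one local step, quantized dual variable).** Input: $J\ge0$ and $q,q'\in(0,1]$.

1. Set $\bar x=0$, $\bar v=0$, $\Delta=1$.
2. Repeat $J$ times:
   - Compute $(\alpha,x)=\mathrm{Stage}(\bar x,\bar v,\Delta,q)$.
   - In one further round, a client computes $v=v_\alpha(x)$. The server recovers $v_E$ from $B^Tv$.
   - Cover the ball in $F$ with center $\bar v_F$ and radius $(1+q)\Delta$ by a minimal number of balls of half that radius. The client uploads the index of a center $w$ nearest to $v_F$.
   - Set $\bar x\leftarrow x$, $\bar v\leftarrow v_E+w$ and $\Delta\leftarrow(1+3q)\Delta/2$.
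3. Output the point $x$ returned by $\mathrm{Stage}(\bar x,\bar v,\Delta,q')$.

**Algorithm 2 ($\tau$ local steps, no dual upload).** Input: $q\in(0,1]$.

1. Set $x_0=0$, $v_0=0$.
2. For $j=1,\dots,\tau$, compute $(\alpha_j,x_j)=\mathrm{Stage}(x_{j-1},v_{j-1},q^{j-1},q)$. In each round of this stage:
   - The client receives $(\alpha_l,x_l)_{l<j}$ and rebuilds $v_l=\mathrm{Prox}_{\alpha_lg^*}(v_{l-1}+\alpha_lBx_l)$ for $l<j$.
   - It makes one more call and uploads a rounded value of $B^Tv_\alpha(x)$.
3. Output $x_\tau$.

**Remark 2.2.** A stage is an inexact step of the method of multipliers [17], solved by smoothing [18] with continuation. A related restart scheme appears in [19]. Our subroutine uses the accumulative regularization of Lan, Ouyang and Zhang [20], which refines an idea of Allen-Zhu [21]. Quantization over a shrinking range is also standard; see [6, 7]. The purpose of the two algorithms is to show that the lower bounds are attained.

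## 3. Convergence Analysis

The dual objective of (1.1) is $\mathcal D(v)=f^*(-B^Tv)+g^*(v)$. Let $\mathcal D^*$ be its minimum and $V^*$ its set of minimizers.

**Assumption 3.1.** The function $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Moreover $\|B\|\le1$, and the solution of (1.1) satisfies $\|x^*\|\le1$.

**Assumption 3.2.** The function $g$ is convex and $1$-Lipschitz, so $\operatorname{dom}g^*$ lies in the unit ball.

**Assumption 3.3.** For some $\chi\ge2$ and all $v$,
$$\mathcal D(v)-\mathcal D^*\ge\frac{\operatorname{dist}(v,V^*)^2}{2\chi^2}.$$

The first two assumptions are normalized forms of the smoothness, strong convexity and bounded dual conditions of [1]. The third holds for some $\chi$ if $B$ has full row rank. By Hoffman's bound, it also holds for every $B$ when $g$ is a multiple of the $\ell_1$ norm [22]. The constants $\kappa$ and $\chi$ are known to the protocol.

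Both upper bounds rest on the following lemma, proved in Appendix A.

**Lemma 3.4.** There are absolute constants $C_1\ge1$ and $c_1\in(0,1)$ with the following property. Let Assumptions 3.1–3.3 hold, let $q\in(0,1]$, and suppose $\|\bar x-x^*\|\le\Delta$ and $\operatorname{dist}(\bar v,V^*)\le\Delta$. Then $\mathrm{Stage}(\bar x,\bar v,\Delta,q)$ uses at most $C_1\kappa\chi/\sqrt q$ rounds. Its output $(\alpha,x)$ and the vector $v=v_\alpha(x)$ satisfy

$$
\|x-x^*\|\le q\Delta/\chi,\qquad \operatorname{dist}(v,V^*)\le q\Delta,\qquad \|v-\bar v\|\le(1+q)\Delta .
$$

This remains true if each received vector has error at most $c_1\Delta\,(q/(\kappa\chi^2))^{3/2}$.

We first consider one local step. Put $C_2=\max\{4C_1,9\}$.

**Theorem 3.5.** Let Assumptions 3.1–3.3 hold and let $p\ge K\ge C_2\kappa\chi$. If $0\le T\le p\,(K/(C_2\kappa\chi))^{2/3}$, then Algorithm 1 with suitable parameters is a type I protocol with $n=1$ and

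$$\|\hat x-x^*\|^2\le C\kappa^4\,\frac{\chi^2}{K^4}\,4^{-T/p}.$$

With other parameters, it uploads at most $CpK/(\kappa\chi)$ bits and achieves $\|\hat x-x^*\|^2\le C\exp(-cK/(\kappa\chi))$.

*Proof.* Initially $\|\bar x-x^*\|\le\Delta$ and $\operatorname{dist}(\bar v,V^*)\le\Delta$. By Lemma 3.4, each repetition preserves these inequalities, since the new $\bar v$ is within $q\Delta+(1+q)\Delta/2$ of $V^*$.

By Rogers' covering theorem [23], a ball in dimension $p\ge9$ can be covered by $Cp^{5/2}2^p$ balls of half its radius. One repetition therefore costs at most $p+C\log p$ bits. Take $J=\lfloor T/(p+C\log p)\rfloor$ and $q=1/\max\{J,1\}$. Since $T/p\le p^{2/3}$, we have $J\ge T/p-C$.

The repetitions use at most $2C_1\kappa\chi J^{3/2}\le K/2$ rounds and end with $\Delta\le e^32^{-J}$. With $q'=(2C_1\kappa\chi/K)^2$, the last stage uses at most $K/2$ rounds and has error at most $q'\Delta/\chi$. This proves the first claim.

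For the second, take $q=1/6$ and $J=\lfloor K/(8C_1\kappa\chi)\rfloor$, with the same $q'$. The repetitions again use at most $K/2$ rounds, and they end with $\Delta=(3/4)^J$. ∎

The next theorem is proved in Appendix B.

**Theorem 3.6.** Let $B^TB=I$, $K\ge\chi\ge2$, $d\ge CK^3\log(nK)$ and $p\ge2nK$. For every $T\ge0$ and every type I protocol, there is a function $g$ such that Assumptions 3.1–3.3 hold with $f=\frac12\|\cdot\|^2$ and

$$\mathbb E\|\hat x-x^*\|^2\ge c\,\frac{\chi^2}{K^4}\,4^{-T/(p-nK)}.$$

In these dimensions, mean squared error $\varepsilon^2$ therefore requires

$$T\ge(p-nK)\log_2\frac{c\chi}{K^2\varepsilon}.$$

In particular, error $\varepsilon=2^{-aK}$ requires at least $\frac p2\big(a-O(K^{-1}\log K)\big)$ bits per round on average.

**Corollary 3.7.** Suppose the parameter conditions of Theorems 3.5 and 3.6 hold, including the bound on $T$, and $p\ge2nK^2$. Over the problems satisfying Assumptions 3.1–3.3, the minimax mean squared error of type I protocols lies between $c\chi^2K^{-4}4^{-T/p}$ and $C\kappa^4\chi^2K^{-4}4^{-T/p}$.

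*Proof.* Since $T/p\le K$, we have $T/(p-nK)-T/p\le2nK^2/p\le1$. ∎

We now turn to several local steps.

**Theorem 3.8.** Let Assumptions 3.1–3.3 hold and let $K\ge C_1\kappa\chi\tau$. With $q=(C_1\kappa\chi\tau/K)^2$, Algorithm 2 is a type II protocol with $n=1$, $T\le C\tau Kd\log K$ and

$$\|\hat x-x^*\|^2\le\frac1{\chi^2}\Big(\frac{C_1\kappa\tau\chi}{K}\Big)^{4\tau}.$$

*Proof.* Each stage uses at most $K/\tau$ rounds, and a round of stage $j$ uses $j\le\tau$ calls. Lemma 3.4 gives, by induction, $\|x_j-x^*\|\le q^j/\chi$ and $\operatorname{dist}(v_j,V^*)\le q^j$.

Since $q/(\kappa\chi^2)\ge K^{-2}$, a rounding error $\delta=c_1K^{-2\tau-1}$ is admissible in every stage. The vectors $B^Tv$ lie in the unit ball of $\mathbb R^d$, which has a $\delta$-net of size at most $(3/\delta)^d$. This gives the bit count. ∎

Algorithm 2 spends all but one of its calls rebuilding old dual vectors. One might hope to do better by changing all $\tau$ queries in every round, using parallel clients, or uploading sketches of the dual vectors. The following theorem, proved in Appendix C, shows that the exponent cannot be improved within the stated budget.

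**Theorem 3.9.** Let $B^TB=I$, $\tau\ge1$, $\chi\ge2$ and $K\ge\chi^{4/3}$. Suppose

$$\min\{d,p\}\ge(C\tau^2K)^{4\tau+4}\log(2n),\qquad T\le\frac{p}{C\tau^3K^2}.$$

For every type II protocol, there is a function $g$ such that Assumptions 3.1–3.3 hold with $f=\frac12\|\cdot\|^2$ and

$$\mathbb E\|\hat x-x^*\|^2\ge\frac1{16(\tau+1)\chi^2}\Big(\frac{\chi}{32\tau\sqrt{\tau+1}\,K}\Big)^{4\tau}.$$

For fixed $\tau$ and $\kappa$, Theorems 3.8 and 3.9 determine the minimax error as $\Theta(\chi^{4\tau-2}K^{-4\tau})$ whenever the conditions of both hold and $T\ge C\tau Kd\log K$.

**Remark 3.10.** The lower bounds extend to other matrices. Suppose $\|B\|\le1$ and $B$ has singular values $\sigma_1\ge\dots\ge\sigma_{2d'}\ge\sigma>0$. For each $i\le d'$, the span of the $i$th and $(d'+i)$th left singular vectors contains a unit vector whose image under $B^T$ has norm $\sigma_{d'}$. These vectors span a space $E'$ on which $B^T/\sigma_{d'}$ is an isometry. Carrying out the constructions in $E'\oplus F$ gives both lower bounds with $(d,\chi)$ replaced by $(d',\sigma\chi)$ and with an extra factor $\sigma^2$.

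## 4. Hard Examples

In this section $B^TB=I$, every client has the loss $f=\frac12\|\cdot\|^2$, and $g$ is the support function of a compact convex set $\mathcal C$. Every call then returns the projection $\Pi_{\mathcal C}(z)$, whatever the value of $\alpha$. On $\mathcal C$ we have $\mathcal D(v)=\frac12\|v_E\|^2$.

Ordered offsets that reveal one direction at a time go back to Nemirovski [24], and our use of random orthonormal vectors follows [10]. Hidden data too large to store appear in [11], and layers at decreasing scales appear in [12]. The constructions below must in addition withstand exact projections and keep $\chi$ independent of $K$. The next lemma is used for the second requirement.

**Lemma 4.1.** Let $\mathcal C$ lie in the unit ball and let $\chi\ge2$. Let $s=\beta u$ with $0\ne u\in E$ and $\beta>0$. Suppose $Y\subset F$ is nonempty, compact and convex, $s+Y\subset\mathcal C$, and

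$$\operatorname{dist}(v_F,Y)\le\frac{3\chi}{4\|u\|}\langle v-s,u\rangle \tag{4.1}$$

on a set whose convex hull is $\mathcal C$. Then Assumptions 3.1–3.3 hold with $\kappa=1$, and $x^*=-B^Ts$.

*Proof.* By convexity, (4.1) holds on all of $\mathcal C$. In particular $\langle v-s,u\rangle\ge0$ there, so

$$\mathcal D(v)-\tfrac12\|s\|^2\ge\tfrac12\|v_E-s\|^2.$$

Moreover,

$$\operatorname{dist}(v,s+Y)^2\le(1+9\chi^2/16)\|v_E-s\|^2\le\chi^2\|v_E-s\|^2 .$$

Hence $V^*=s+Y$, and the claims follow. ∎

On any such example, PDFP with $\gamma=\lambda=1$ is the projected gradient method for $\mathcal D$. Its standard one-step inequality and Assumption 3.3 give

$$(1+\chi^{-2})\operatorname{dist}(v_{k+1},V^*)^2\le\operatorname{dist}(v_k,V^*)^2 .$$

Thus unquantized FPDFP with these steps, started at zero, satisfies $\|x_k-x^*\|^2\le(1+\chi^{-2})^{-k}$.

### 4.1. One local step

Choose orthonormal vectors $e_1,\dots,e_K,e_*\in E$ and a unit vector $\omega\in F$. Set

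$$
\Delta=\frac{2^{-T/(p-nK)}}{20},\quad \varepsilon=\frac{\chi\Delta}{32K^2},\quad b=\sqrt K\,\varepsilon,\quad \rho=\frac\varepsilon8,\quad \beta=\frac\varepsilon{32},\quad R_i=\rho\Big(2-\frac iK\Big).
$$

Let $u=e_*+K^{-1/2}\sum_{i=1}^Ke_i$ and $s=\beta u$. With $\mathbb B_E$ and $\mathbb B_F$ denoting closed balls in $E$ and $F$, define

$$
\mathcal C_i=\mathbb B_E(be_i,R_i)+\mathbb B_F(\omega/2,\chi R_i),\qquad
\mathcal C=\operatorname{conv}\Big(\{s+\omega/2\}\cup\bigcup_{i=1}^K\mathcal C_i\Big).
$$

For $K\ge\chi$, this set lies in the unit ball. For $v\in\mathcal C_i$,

$$\langle v-s,u\rangle\ge\varepsilon-2\sqrt2\rho-2\beta\ge\varepsilon/2,\qquad \|v_F-\omega/2\|\le\chi\varepsilon/4 .$$

Since $\|u\|=\sqrt2$, Lemma 4.1 applies with $Y=\{\omega/2\}$.

The solution does not depend on $\omega$. However, until $\omega$ is known to accuracy about $\Delta$, the decreasing radii force the vectors $e_i$ to appear one at a time.

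### 4.2. Several local steps

Put $L=K\tau$, $\nu=\sqrt{\tau+1}$ and $\theta=(\chi/(32\nu L))^2$. The condition $K\ge\chi^{4/3}$ gives

$$\theta\sqrt L\le\frac1{1024\nu^2}. \tag{4.2}$$

Define

$$
a_j=\frac{\theta^{j-1}}2,\quad \varepsilon_j=\frac{\sqrt\theta\,a_j}{2L},\quad b_j=\sqrt L\,\varepsilon_j,\quad \rho_j=\frac{\varepsilon_j}{8\nu},\quad \beta=\frac{\rho_\tau}{2\nu}.
$$

These numbers satisfy

$$a_ja_{j+1}=4Lb_j^2,\qquad a_{j+1}=\frac{\chi\varepsilon_j}{16\nu},\qquad \rho_\tau=\frac{\theta^\tau}{\chi}. \tag{4.3}$$

Choose orthonormal vectors $e_*,e_{l,i}\in E$ and $\omega_l,h_{l,i}\in F$, with *level* $1\le l\le\tau$ and *index* $1\le i\le L$. We call this family the *frame*. Set

$$
\begin{aligned}
y_{l,i}&=h_{l,i}+2\sum_{k<i}h_{l,k},\\
A_{l,i}&=a_l\omega_l+b_l(y_{l,i}+e_{l,i}),\\
S_{l,i}&=(a_l+a_{l+1})\omega_l+b_ly_{l,i}.
\end{aligned}
$$

Let $u=e_*+L^{-1/2}\sum_{l,i}e_{l,i}$ and $s=\beta u$, so that $\|u\|=\nu$. The set $\mathcal C$ is the convex hull of the following pieces.

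- For every tuple $I=(i_1,\dots,i_j)$ of indices, with *depth* $1\le j\le\tau$, the ball in $\mathbb R^m$ with center and radius
$$P_I=\sum_{l<j}S_{l,i_l}+A_{j,i_j},\qquad R_I=\rho_j\Big(2-\frac{i_1+\dots+i_j}{\tau L}\Big)\in[\rho_j,2\rho_j].$$
- For every tuple $(i_1,\dots,i_\tau)$, the *terminal point* $s+\sum_{l\le\tau}S_{l,i_l}$.

Both $\|y_{l,i}\|$ and $\|y_{l,i}+e_{l,i}\|$ are at most $2\sqrt L$, and $2\sqrt L\,b_l=\sqrt\theta\,a_l$. By (4.2), $\|A_{l,i}\|$ and $\|S_{l,i}\|$ are at most $1.03a_l$. Hence $\mathcal C$ lies in the unit ball.

Let $Y$ be the convex hull of the points $\sum_{l\le\tau}S_{l,i_l}$. If $v$ belongs to a ball of depth $j$, then

$$\langle v-s,u\rangle\ge\varepsilon_j-2\nu\rho_j-\beta\nu^2\ge\varepsilon_j/2 .$$

Extending its tuple arbitrarily to length $\tau$ and using (4.3), we also get

$$\operatorname{dist}(v_F,Y)\le3a_{j+1}+2\rho_j\le\frac{5\chi\varepsilon_j}{16\nu}.$$

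So (4.1) holds on every ball. It holds with equality at the terminal points, and Lemma 4.1 applies.

The mechanism is as follows. A projection passes beyond depth $j$ only if the query is correlated with vectors of $F$ at levels $j$ and higher, or with vectors not yet seen. A call that reaches depth $j$ reveals vectors of level $j$, but the budget is too small to upload the ones in $F$. Each round must therefore start again at depth one, and $\tau$ steps never reach a terminal point.

## 5. Conclusion

For stateless clients with black-box proximal access in high dimension, the part of the dual variable in $\ker B^T$ has an unavoidable cost. With one local step, and in the range of Corollary 3.7, each further bit per coordinate of this space halves the optimal root mean squared error. With the small budgets of Theorems 3.8 and 3.9, each further local step improves that error by a factor of order $K^2$. We have not determined the optimal error for $\tau\ge2$ when $T$ exceeds order $p/K^2$, nor the best dependence of the constants on $\tau$ and $\kappa$.

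## 6. Appendix

### 6.1. Appendix A: proof of Lemma 3.4

**Lemma 6.1.** Let $\Psi$ be $\mu$-strongly convex with $\Lambda$-Lipschitz gradient and minimizer $y^*$. Suppose gradients are available with error at most $\delta$. For any point $y$ and integer $\ell\ge1$, at most $4\ell\sqrt{\Lambda/\mu}$ gradients suffice to compute $y'$ with

$$\|y'-y^*\|\le2^{-\ell}\|y-y^*\|+16\delta/\mu .$$

*Proof.* By [25, Proposition 2], $k$ accelerated gradient steps from $y$ give

$$\Psi(y_k)-\Psi(y^*)\le\frac{2\Lambda}{(k+1)^2}\Big(\|y-y^*\|+\frac{k(k+1)\delta}{\Lambda}\Big)^2 .$$

For $k=\lceil4\sqrt{\Lambda/\mu}\rceil-1$, strong convexity yields $\|y_k-y^*\|\le\frac12\|y-y^*\|+8\delta/\mu$. Repeat this $\ell$ times. ∎

*Proof of Lemma 3.4.* The function $\Phi_\alpha$ is $1$-strongly convex with $(\kappa+\alpha)$-Lipschitz gradient.

**i) Consequences of a small gradient.** For any $x$ and $\alpha>0$, put

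$$v=v_\alpha(x),\quad G=\|\nabla\Phi_\alpha(x)\|,\quad H=\sqrt{2(\mathcal D(v)-\mathcal D^*)},\quad x(v)=\nabla f^*(-B^Tv).$$

Since $\nabla f(x)-\nabla f(x(v))=\nabla\Phi_\alpha(x)$, we have $\|x-x(v)\|\le G$.

Let $v^*\in V^*$. Then $x(v^*)=x^*$ and $Bx^*\in\partial g^*(v^*)$. Hence $H^2/2$ is at least the Bregman distance of $f^*$ between $-B^Tv$ and $-B^Tv^*$. As $f^*$ is $1/\kappa$-strongly convex and $1$-smooth,

$$\|B^T(v-v^*)\|\le\sqrt\kappa H,\qquad \|x(v)-x^*\|\le H .$$

The vector $(\bar v-v)/\alpha+B(x-x(v))$ belongs to $\partial\mathcal D(v)$. Therefore

$$\tfrac12H^2\le\tfrac1\alpha\langle\bar v-v,v-v^*\rangle+\sqrt\kappa\,GH .$$

First take $v^*$ nearest to $\bar v$, so that the inner product is at most $(\Delta^2-\|v-\bar v\|^2)/2$. Then take $v^*$ nearest to $v$, so that $\|v-v^*\|\le\chi H$. We obtain

$$
\|v-\bar v\|^2\le\Delta^2+\alpha\kappa G^2,\qquad
H\le\frac{2\chi}\alpha\|v-\bar v\|+2\sqrt\kappa\,G,\qquad
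\|x-x^*\|\le G+H. \tag{6.1}
$$

In particular, the minimizer $x_\alpha$ of $\Phi_\alpha$ satisfies $\|x_\alpha-x^*\|\le2\chi\Delta/\alpha$.

From now on, let $\alpha$ be the least power of $4$ that is at least $169\kappa\chi^2/q$. Put $\Lambda=\kappa+\alpha$ and $R=\chi\Delta/\alpha$. For $c_1=2^{-21}$, the gradient errors allowed in the lemma are at most $\delta=R/(64\sqrt\Lambda)$.

**ii) Continuation.** Starting from $\bar x$, apply Lemma 6.1 with $\ell=5$ to $\Phi_{\alpha'}$ for $\alpha'=1,4,\dots,\alpha$ in turn. Suppose a run starts within $12\chi\Delta/\alpha'$ of $x^*$, as the first one does. It then starts within $14\chi\Delta/\alpha'$ of $x_{\alpha'}$ and ends within $\chi\Delta/\alpha'$ of $x_{\alpha'}$. The endpoint is within $3\chi\Delta/\alpha'$ of $x^*$, so the induction continues.

After at most $C\sqrt{\kappa\alpha}$ gradients, we obtain $y_0$ with $\|y_0-x_\alpha\|\le R$.

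**iii) Reducing the gradient.** This part follows [20]. Let $M$ be the least integer with $4^M\ge\Lambda$. Put $\Psi_0=\Phi_\alpha$, and for $i=1,\dots,M$ put

$$\Psi_i=\Psi_{i-1}+\tfrac{4^i}2\|\cdot-y_{i-1}\|^2 .$$

This function is $4^i$-strongly convex and $3\cdot4^M$-smooth. Let $y_i^*$ be its minimizer, and compute $y_i$ from $y_{i-1}$ by Lemma 6.1 with $\ell=4$.

Comparing $\Psi_i(y_i^*)$ with $\Psi_i(y_{i-1}^*)$ shows that $\|y_{i-1}-y_i^*\|\le\|y_{i-1}-y_{i-1}^*\|$. Since $\delta\le2^{-i}R/32$, induction gives $\|y_i-y_i^*\|\le8^{-i}R$. Consequently $\|y_i-y_{i-1}\|\le9\cdot8^{-i}R$ and $\|y_M-y_{i-1}\|\le11\cdot8^{-i}R$. It follows that

$$
\|\nabla\Phi_\alpha(y_M)\|\le\|\nabla\Psi_M(y_M)\|+\sum_{i=1}^M4^i\|y_M-y_{i-1}\|\le13R .
$$

This part uses at most $C\sqrt\Lambda$ gradients. The subroutine returns $(\alpha,y_M)$.

**iv) Conclusion.** Insert $G\le13\chi\Delta/\alpha$ in (6.1). We get $\|v-\bar v\|^2\le(1+q)\Delta^2$ and $G+H\le43\sqrt\kappa\,\chi\Delta/\alpha\le q\Delta/\chi$. Also $\operatorname{dist}(v,V^*)\le\chi H\le q\Delta$. The total number of gradients is at most $C\sqrt{\kappa\alpha}\le C_1\kappa\chi/\sqrt q$. ∎

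### 6.2. Appendix B: proof of Theorem 3.6

We use two facts about a uniform unit vector $h$ in $\mathbb R^N$. For a fixed vector $z$ and $a>0$ [26, Lemma 2.2],

$$\Pr\big(|\langle z,h\rangle|>a\|z\|\big)\le2e^{-Na^2/2}. \tag{6.2}$$

For a fixed orthogonal projection $\Pi$ of rank $k<N$ and $0<a^2<k/N$ [27, Lemma 2.2],

$$\Pr(\|\Pi h\|\le a)\le(ea^2N/k)^{k/2}. \tag{6.3}$$

The next two lemmas serve both lower bounds. The *score* of a piece in a direction $r$ is the maximum of $\langle r,\cdot\rangle$ over that piece.

**Lemma 6.2.** Let $\mathcal C'$ be the convex hull of some of the pieces of $\mathcal C$. Put $v=\Pi_{\mathcal C'}(z)$ and $r=z-v$. If the score of each omitted piece is at most that of some retained piece, then $v=\Pi_{\mathcal C}(z)$.

*Proof.* The inequality $\langle r,w-v\rangle\le0$ holds on the retained pieces. It therefore holds on all pieces, and so on $\mathcal C$. ∎

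In both examples, we draw the orthonormal families in $E$ and $F$ uniformly and independently. It suffices to bound the average error of each deterministic protocol. Averaging over the random seed then yields a fixed hard instance for any randomized protocol.

**Lemma 6.3.** Consider a *simulated run* in which calls are answered by projections onto sets that do not depend on $e_*$. Suppose that, with probability at least $3/4$, every simulated answer equals $\Pi_{\mathcal C}(z)$. Then the true run satisfies $\mathbb E\|\hat x-x^*\|^2\ge\beta^2/4$.

*Proof.* Replacing $e_*$ by $-e_*$ changes neither the law of the instance nor the simulated output. So that output satisfies $\langle\hat x,B^Te_*\rangle\ge0$ with probability at least $1/2$. When all simulated answers are correct, the two runs coincide. Finally $\langle x^*,B^Te_*\rangle=-\beta$, so the true error is at least $\beta$ with probability at least $1/4$. ∎

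*Proof of Theorem 3.6.* Use the example of Section 4.1. In round $t$ of the simulated run, project onto $\mathcal C^t=\operatorname{conv}(\mathcal C_1\cup\dots\cup\mathcal C_t)$. Put $\eta=1/(16K^{3/2})$.

For a query $z$ of round $t$, let $z'$ be the component of $z_E$ orthogonal to $e_1,\dots,e_{t-1}$. Call $z$ *good* if

$$|\langle z,e_i\rangle|\le\tfrac\eta2\|z'\|\quad(t\le i\le K),\qquad \|z_F-\omega/2\|\ge\Delta/2. \tag{6.4}$$

**i) Good queries are answered correctly.** Write $v=\Pi_{\mathcal C^t}(z)$ as a convex combination of points of $\mathcal C_1,\dots,\mathcal C_t$. The same combination of these sets is a subset of $\mathcal C^t$ of the form

$$\mathbb B_E(P,R)+\mathbb B_F(\omega/2,\chi R),\qquad P\in\operatorname{conv}(be_1,\dots,be_t),\quad R\le2\rho .$$

The point $v$ is also the projection of $z$ onto this subset. Hence $r=z-v$ satisfies

$$r_E=\zeta(z_E-P)\ \text{ with }\zeta\in[0,1],\qquad \|r_F\|\ge\Delta/2-2\chi\rho\ge\Delta/4 .$$

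By (6.4), $\|z_E-P\|\ge\|z'\|/2$. Therefore

$$\langle r,e_t\rangle\ge-\eta\|r_E\|-b,\qquad \langle r,e_i\rangle\le\eta\|r_E\|\quad(i>t).$$

The parameters satisfy $2b\eta=\rho/K$ and $b^2=\chi\rho\Delta/(4K)$. Thus, for $i>t$,

$$b\langle r,e_i-e_t\rangle\le\frac\rho K\big(\|r_E\|+\chi\|r_F\|\big)\le(R_t-R_i)\big(\|r_E\|+\chi\|r_F\|\big).$$

So $\mathcal C_i$ scores no more than $\mathcal C_t$. Since $\|s\|\le\rho/2$, we also have

$$\langle r,s-be_t\rangle\le(\|s\|+b\eta)\|r_E\|+b^2\le R_t\big(\|r_E\|+\chi\|r_F\|\big).$$

So the point $s+\omega/2$ scores no more than $\mathcal C_t$ either, and Lemma 6.2 applies.

**ii) The first condition in (6.4).** A simulated query of round $t$ is a function of $\omega,e_1,\dots,e_{t-1}$. Condition on these vectors and apply (6.2). The first condition fails for some query with probability at most

$$2nK^2\exp\big(-(d-K)\eta^2/8\big)\le1/8 .$$

**iii) The second condition in (6.4).** Fix the vectors in $E$. For each possible string $\pi$ of uploads, consider the *$\pi$-run*, which is the simulated run with its uploads replaced by $\pi$. There are at most $2^T$ strings, and the simulated run coincides with one of these runs.

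By rotational symmetry, the free message $B^T\Pi_{\mathcal C^t}(z)$ depends on $\omega$ only through $\|z_F-\omega/2\|$, and hence only through $\langle z_F,\omega\rangle$. So a fixed $\pi$-run learns about $\omega$ only by $nK$ adaptive linear measurements.

Orthonormalize the measurement vectors, inserting a new direction whenever one is linearly dependent on its predecessors. Given the earlier measurements, the unmeasured part of $\omega$ is uniform on a sphere in the remaining subspace. Thus the distance from $\omega$ to the final span has the same law as $\|\Pi\omega\|$, for a fixed projection $\Pi$ of rank $k=p-nK\ge p/2$. By (6.3), this distance is at most $\Delta$ with probability at most

$$(2e\Delta^2)^{k/2}=(\sqrt{2e}/20)^k\,2^{-T}\le2^{-T}/8 .$$

Every $z_F$ of the $\pi$-run lies in the final span. A union bound over $\pi$ shows that the second condition fails for some simulated query with probability at most $1/8$.

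Lemma 6.3 now gives the theorem, because $\beta=\chi\Delta/(1024K^2)$. ∎

### 6.3. Appendix C: proof of Theorem 3.9

Use the example of Section 4.2. Step $j$ of round $k$ takes place at *time* $t=(k-1)\tau+j\le L$. In the simulated run, its calls are answered by projection onto $\mathcal C^{j,t}$, the convex hull of the balls of depth at most $j$ whose indices are all at most $t$.

Let $z^\circ$ be the component of $z$ orthogonal to the entire frame. Put

$$W_t=\operatorname{span}\{e_{l,i},h_{l,i}:l\le\tau,\ i\ge t\},\qquad \eta=\frac{\rho_\tau}{4\tau L},\qquad \xi=\frac1{192\nu L}.$$

A query $z$ at step $j$ and time $t$ is *good* if

$$|\langle z,w\rangle|\le\eta\|w\|\|z^\circ\|\quad\text{for all }w\in W_t, \tag{6.5}$$

$$|\langle z,w\rangle|\le\xi\|w\|\|z^\circ\|\quad\text{for all }w\in\{\omega_l,y_{l,i}:l\ge j,\ i\le L\}. \tag{6.6}$$

**Lemma 6.4.** If $z$ is good, then $\Pi_{\mathcal C^{j,t}}(z)=\Pi_{\mathcal C}(z)$.

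*Proof.* A convex combination of balls is a ball. As in Appendix B, the residual therefore has the form

$$r=z-\Pi_{\mathcal C^{j,t}}(z)=\zeta(z-P),\qquad\zeta\in[0,1],$$

where $P$ is a convex combination of retained centers. In particular $\zeta\|z^\circ\|\le\|r\|$.

**i) Sign conditions.** Let $k\le t<i$. We have

$$y_{l,i}-y_{l,t}=h_{l,t}+2\sum_{t<k'<i}h_{l,k'}+h_{l,i}\in W_t .$$

The inner product of this vector with $y_{l,k}$ is $\mathbf 1_{k=t}$, while $\langle e_{l,k},e_{l,i}-e_{l,t}\rangle=-\mathbf 1_{k=t}$. The level-$l$ component of $P$ is a nonnegative combination of the vectors $A_{l,k}$ and $S_{l,k}$ with $k\le t$. Hence

$$\langle P,S_{l,i}-S_{l,t}\rangle\ge0,\qquad \langle P,A_{l,i}-A_{l,t}\rangle\ge0\qquad(i>t). \tag{6.7}$$

At level $j$, only the vectors $A_{j,k}$ occur in $P$. For any $i$, (4.3) gives

$$
\begin{aligned}
\langle A_{j,k},S_{j,i}-A_{j,t}\rangle
&=a_ja_{j+1}+b_j^2\langle y_{j,k},y_{j,i}\rangle-b_j^2\langle y_{j,k}+e_{j,k},\,y_{j,t}+e_{j,t}\rangle\\
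&\ge a_ja_{j+1}-4Lb_j^2=0 .
\end{aligned}
$$

Therefore

$$\langle P,S_{j,i}-A_{j,t}\rangle\ge0\qquad(1\le i\le L). \tag{6.8}$$

**ii) Omitted balls of depth at most $j$.** Let $I'$ be the tuple of such a ball. Replace each of its entries larger than $t$ by $t$, and call the result $I$. Then $w=P_{I'}-P_I$ lies in $W_t$, and $\|w\|\le2\sqrt\theta\sum_la_l\le1$. By (6.5) and (6.7),

$$\langle r,w\rangle\le\zeta\langle z,w\rangle\le\eta\|r\|\le(R_I-R_{I'})\|r\| .$$

So the ball $I'$ scores no more than the retained ball $I$.

**iii) Deeper balls and terminal points.** Let such a piece have tuple $(i_1,i_2,\dots)$, center $P'$ and radius $R'$, where $R'=0$ for a terminal point. We compare it with the retained ball

$$I=(\min\{i_1,t\},\dots,\min\{i_{j-1},t\},t).$$

Write $P'-P_I=w_1+w_2+w_3$, with the terms defined as follows.

- $w_1=\sum_{l<j}(S_{l,i_l}-S_{l,\min\{i_l,t\}})-b_je_{j,t}$.
- $w_2$ is the component of $P'-P_I$ in $F$ at levels $j$ and higher.
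- $w_3=b_{j'}e_{j',i_{j'}}$ for a ball of depth $j'>j$, and $w_3=s$ for a terminal point.

The point $P$ has no component at levels higher than $j$. So (6.7) and (6.8) give $\langle P,w_1+w_2\rangle\ge0$.

We have $w_1\in W_t$ and $\|w_1\|\le1$. By (6.5), $\langle z,w_1\rangle\le\rho_j\|z^\circ\|/4$.

The level-$j$ part of $w_2$ is $a_{j+1}\omega_j+b_j(y_{j,i_j}-y_{j,t})$. Its higher parts are multiples of the vectors $\omega_l$ and $y_{l,i_l}$, whose norms sum to at most $2a_{j+1}$. By (6.6) and (4.2),

$$\langle z,w_2\rangle\le\xi\big(3a_{j+1}+2\sqrt\theta\,a_j\big)\|z^\circ\|\le3\xi\sqrt\theta\,a_j\|z^\circ\|=\frac{\rho_j}4\|z^\circ\| .$$

Together these bounds give $\langle r,w_1+w_2\rangle\le\rho_j\|r\|/2$.

For a deeper ball, (4.2) gives $\|w_3\|+R'\le\theta\sqrt L\,\varepsilon_j+2\theta\rho_j\le\rho_j/2$. For a terminal point, $\|w_3\|+R'=\rho_\tau/2\le\rho_j/2$. In both cases,

$$\langle r,P'-P_I\rangle+R'\|r\|\le\rho_j\|r\|\le R_I\|r\| .$$

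Lemma 6.2 completes the proof. ∎

**Lemma 6.5.** Under the hypotheses of Theorem 3.9, all simulated queries are good with probability at least $3/4$.

*Proof.* There are $nL$ queries.

**i) Condition (6.5).** A simulated query $z$ at time $t$ is a function of the vectors $\omega_l$ and of the frame vectors with index less than $t$. Condition on these, and let $z'$ be the component of $z$ orthogonal to them.

At most $4\tau L$ frame vectors remain, including $e_*$. Each is uniform on the unit sphere of a space of dimension at least $\min\{d,p\}-2\tau L$. Suppose each has inner product with $z$ at most $\eta\|z'\|/(4\sqrt{\tau L})$ in absolute value. Then the projection of $z$ onto their span has norm at most $\eta\|z'\|/2$. Hence $\|z^\circ\|\ge\|z'\|/2$, and (6.5) follows.

By (6.2), condition (6.5) therefore fails for some query with probability at most

$$8n\tau L^2\exp\Big(-\frac{(\min\{d,p\}-2\tau L)\,\eta^2}{32\tau L}\Big).$$

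By (4.3), $\eta^{-2}\le16\tau^2L^2(32\nu L)^{4\tau}$. The dimension hypothesis makes this probability at most $1/8$.

**ii) Condition (6.6).** Fix a string $\pi$ of uploads and consider the $\pi$-run, as in Appendix B. Because the clients keep no state, a query at step $j$ depends only on $\pi$ and on earlier answers in the same round. Those answers involve only frame vectors of levels less than $j$. Condition on these vectors, and let $z''$ be the component of $z_F$ orthogonal to them.

Consider the at most $3\tau L$ vectors $w\in\{\omega_l,h_{l,i},y_{l,i}:l\ge j,\ i\le L\}$. Each $w/\|w\|$ is uniform on the unit sphere of a subspace of $F$ of dimension at least $p/2$. Suppose all of them satisfy

$$|\langle z,w\rangle|\le\tfrac\xi2\|w\|\|z''\| . \tag{6.9}$$

Summing over the orthonormal vectors among them gives $\|z^\circ\|^2\ge(1-\tau L\xi^2/2)\|z''\|^2\ge\|z''\|^2/4$. So (6.9) implies (6.6).

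Apply (6.2) and take a union bound over the vectors, the queries and the strings $\pi$. Condition (6.6) fails for some simulated query with probability at most

$$2^T\cdot6n\tau L^2\exp(-p\xi^2/16).$$

Since $\xi^{-2}\le2\cdot192^2\tau^3K^2$, the hypotheses on $T$ and $p$ make this at most $1/8$. ∎

*Proof of Theorem 3.9.* The sets $\mathcal C^{j,t}$ do not depend on $e_*$. Lemmas 6.3–6.5 and (4.3) give

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\beta^2}4=\frac{\theta^{2\tau}}{16\nu^2\chi^2},$$

which is the stated bound. ∎
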